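# $\epsilon$–RELAXATION WITH RANDOMLY INTERLEAVED UP AND DOWN STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\epsilon$-relaxation method for convex network flows can cycle when price increases and decreases are mixed, so implementations limit the mixing by counters. We show that random interleaving makes such safeguards unnecessary, provided that flow is pushed along steepest arcs and that control may change hands after every price change. The result covers piecewise linear costs with integer supplies and breakpoints. It also covers smooth uncapacitated costs, with exact complementary slackness kept on a set of strongly convex arcs. In the integer case, with nodes taken from queues, a scaling phase with $n$ nodes and total surplus $S$ ends after $O(n^6S^7)$ expected steps, whatever the capacities and costs. The proof shows that the two directions commute unless surplus is about to cancel, so that a random schedule can be rearranged into one that rarely changes direction.

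**1. Introduction.** Let $\mathcal G(\mathcal N,\mathcal A)$ be a directed graph with $n\ge2$ nodes, $m$ arcs and no loops. We study the problem

$$\text{minimize } f(x):=\sum_{(i,j)\in\mathcal A}f_{ij}(x_{ij})\quad\text{subject to } s(x)=0,\tag{1}$$

where $s_i(x):=b_i-\sum_{(i,j)\in\mathcal A}x_{ij}+\sum_{(j,i)\in\mathcal A}x_{ji}$ is the surplus of node $i$. A flow $x$ and prices $\pi$ satisfy $\epsilon$-complementary slackness ($\epsilon$-CS) on $(i,j)$ if

$$f^-_{ij}(x_{ij})-\epsilon\le\pi_i-\pi_j\le f^+_{ij}(x_{ij})+\epsilon ,$$

where $f_{ij}^\pm$ are the one-sided derivatives. We write CS when $\epsilon=0$.

We follow the setting of (De Leone, Meyer & Zakarian 1999), called DMZ below. The arcs are split into a set $\mathcal A_0$, on which $\epsilon$-CS is maintained, and a set $\mathcal A_1$, on which CS is maintained.

ASSUMPTION 1.1. *Problem (1) is feasible. Each $f_{ij}$ is closed, proper and convex, has a real-valued conjugate, and satisfies $f^-_{ij}<+\infty$ and $f^+_{ij}>-\infty$ on its domain.*

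Under this assumption, for every supply vector that admits a feasible flow, there is a feasible flow satisfying CS with some prices ((Rockafellar 1984), Sections 8D and 8L).

ASSUMPTION 1.2. *One of the following holds.*

- *(I) Integer case: $\mathcal A_1=\emptyset$, the supplies and the initial flow are integral, and each $f_{ij}$ is piecewise linear on a bounded interval, with integer breakpoints and endpoints.*
- *(S) Smooth case: each $f_{ij}$ is real-valued with a $\beta$-Lipschitz derivative, and the costs in $\mathcal A_1$ are $\mu$-strongly convex for some $\mu>0$.*

An "up" iteration removes a positive surplus by pushes and price increases. A "down" iteration removes a negative surplus by pushes and price decreases. With up iterations alone, the method has a well-developed complexity theory (Bertsekas 1986, Goldberg & Tarjan 1990, Bertsekas, Polymenakos & Tseng 1997).

DMZ found that using both kinds was about thirty times faster on some quadratic problems. An arbitrary mixture can cycle, however (Bertsekas & Tsitsiklis 1989). They therefore count the up iterations at each node, and forbid down iterations there when the count is too large. Forward/reverse auctions have a similar safeguard: they switch direction only after the assignment has grown (Bertsekas, Castañon & Tsaknakis 1993).

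We ask whether the two directions can simply be left to run side by side. We treat them as two threads and let a fair coin decide which one moves next. A thread gives up control after each price change.

Theorem 3.5 shows that no safeguard is then needed. Under Assumptions 1.1 and 1.2, with pushes along steepest arcs, the expected time is governed by the cube of a bound for the one-sided method. The node selection rules may be queues, or memoryless random choices. The bound is polynomial in the initial surplus measured in units of the tolerance, not in its logarithm. With $\epsilon$-scaling it gives polynomial expected time for linear problems with integer data and unit capacities. We know of no earlier bound of this kind for unguarded mixing on general networks. Our subject is this local method; far faster centralized algorithms exist (Chen et al. 2022).

The closest earlier result is that of (Assadi, Khanna, Li & Vohra 2017). They prove polynomial convergence of a randomized two-sided auction in a bipartite market for identical goods, with unit demands and prices on a bounded grid. Other dynamics for the assignment game converge quickly with a market-wide signal (Pradelski 2014), and can be exponentially slow without memory (Leshno & Pradelski 2021). A different local price process for trading networks is analyzed in (Finster, Goldberg, Lock & Tullii 2026).

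For concurrent algorithms under a random scheduler, the general argument waits until one thread runs alone for long enough. This gives an exponential bound (Alistarh, Censor-Hillel & Shavit 2016), unless the algorithm is altered to produce long runs (Giakkoupis, Helmi, Higham & Woelfel 2016). We show instead that long runs need not occur, because the actual schedule is equivalent to one that has them. The idea of regrouping commuting steps goes back to (Lipton 1975). Lemma 3.4 is a probabilistic version for steps that sometimes fail to commute.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats scaling and gives three examples.

**2. The algorithm.** Fix $\epsilon>0$ and a tolerance $\delta>0$, with $\delta=1$ in case (I). A node is *positive* if $s_i\ge\delta/2$ and *negative* if $s_i\le-\delta/2$.

Each arc $(i,j)\in\mathcal A_0$ provides two *moves*.

- The move from $i$ to $j$ increases $x_{ij}$ and has reduced cost $f^+_{ij}(x_{ij})-\pi_i+\pi_j$.
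- The move from $j$ to $i$ decreases $x_{ij}$ and has reduced cost $-f^-_{ij}(x_{ij})+\pi_i-\pi_j$.

Thus $\epsilon$-CS on $\mathcal A_0$ means that all reduced costs are at least $-\epsilon$. A move is *admissible* if its reduced cost is at most $-\epsilon/2$. Its *margin* is then the largest amount that can be sent along it so that the arc satisfies CS afterwards.

### Up turn at node $i$

**Step 1** [Select] If $i$ is not positive, end the turn. Otherwise select the move out of $i$ with least reduced cost $\rho$, breaking ties by a fixed order. Put $\rho=+\infty$ if there is no move.

**Step 2** [Push] If $\rho\le-\epsilon/2$, send the smaller of $s_i$ and the margin along the selected move, and return to Step 1.

**Step 3** [Price step] If $s_i\ge\delta$, raise $\pi_i$ by $\min\{\rho+\epsilon,\Delta_3\}$ and adjust the incident flows in $\mathcal A_1$ to keep CS. Here $\Delta_3$ is the rise at which this adjustment brings $s_i$ down to $\delta/2$, or $+\infty$ if no arc of $\mathcal A_1$ meets $i$. In either case, end the turn.

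A *down turn* is the mirror image: it uses $-s_i$ and the moves into $i$, and it lowers $\pi_i$. From now on, a *step* is one push or one price step.

These are the steps of Algorithm 1 of DMZ with $\epsilon'=0$, apart from three changes. The steepest move is always selected. The tolerance enters the tests and the line search, which makes no difference in case (I). Finally, the other thread may intervene after a price step.

The up thread names a node before each of its turns. Its rule may use the current positive nodes and their surpluses, private random numbers, and its own *record*. The record lists what the thread saw, chose and did in its earlier turns. The rule may use nothing else. The down thread is restricted symmetrically.

ASSUMPTION 2.1. *There is an $\omega>0$ such that the following holds, whatever the past. If a thread's previous turn ended with a price step, it names the same node again with probability at least $\omega$. Otherwise, if there is a node of its sign with $|s_i|\ge\delta$, it names such a node with probability at least $\omega$.*

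The *queue rule* keeps its node after a price step and otherwise takes an eligible node from a queue. It has $\omega=1$. The *uniform rule* names a uniformly random node. It uses no memory and has $\omega=1/n$.

### Algorithm M

**Step 0** [Initialization] Start with $(x^0,\pi^0)$ satisfying $\epsilon$-CS on $\mathcal A_0$ and CS on $\mathcal A_1$.

**Step 1** [Test] If $|s_i|<\delta$ for every $i$, STOP.

**Step 2** [Toss] Toss a fair coin. On heads execute an up turn, and on tails a down turn, at the node named by the corresponding thread. Go to Step 1.

Let $S:=\|s(x^0)\|_1$. We may assume $S\ge\delta$. Define

$$\eta:=\begin{cases}\epsilon/2&\text{if }\mathcal A_1=\emptyset,\\ \min\{\epsilon/2,\ \mu\delta/(2m)\}&\text{otherwise,}\end{cases}\qquad \gamma:=\begin{cases}1/2&\text{in case (I),}\\ \min\{\delta/2,\ \eta/\beta\}&\text{in case (S),}\end{cases}$$

and let $L(x,\pi):=f(x)+\pi^Ts(x)$ be the Lagrangian. An up step is a *cancellation* if it sends flow to a negative node. A down step is a cancellation if it takes flow from a positive node.

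LEMMA 2.1. *Every step preserves the conditions of Step 0 and has the following properties.*

*(a) Each flow that changes does so by at least $\gamma$. The norm $\|s\|_1$ does not increase, and a cancellation decreases it by at least $2\gamma$.*

*(b) A push decreases $L$ by at least $\epsilon\gamma/4$.*

*(c) A price step at $i$ has finite size $\Delta\ge\eta$. It changes the flow on every incident arc of $\mathcal A_1$, leaves $|s_i|\ge\delta/2$, and increases $L$ by at most $\Delta S$.*

*Proof.* Consider an up step at $i$. The margin and the limit $\rho+\epsilon$ preserve $\epsilon$-CS, and CS on $\mathcal A_1$ is kept by construction.

During a push, $L$ changes at a rate equal to the reduced cost. This rate starts at or below $-\epsilon/2$ and stays nonpositive. In case (I) the amount sent is a positive integer, and the rate is constant over the first unit. In case (S) the rate grows by at most $\beta$ per unit of flow, so the margin is at least $\epsilon/(2\beta)\ge\gamma$. The rate then averages at most $-\epsilon/4$ over the first $\gamma$ units. This proves (b), and the lower bound in (a) for pushes.

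A price rise $\Delta$ sends between $\Delta/\beta$ and $\Delta/\mu$ along each incident arc of $\mathcal A_1$. Hence $\Delta_3\ge\mu\delta/(2m)$ when such an arc exists. Also $\rho+\epsilon>\epsilon/2$. So $\Delta\ge\eta$, and each such arc carries at least $\gamma$. If $\Delta$ were infinite, no flow in $\operatorname{dom}f$ could have a smaller $s_i$ than the current flow, contrary to feasibility.

Any up step transfers at most $s_i$ from $i$ to other nodes. Since $\gamma\le\delta/2$, the rest of (a) follows. Finally, a price rise increases $L$ by $\Delta s_i\le\Delta S$, and the adjustment on $\mathcal A_1$ can only decrease $L$. ∎

**3. Convergence analysis.** Assumptions 1.1, 1.2 and 2.1 are in force throughout. We first bound the length of runs that seldom change direction. We then show that random runs can be rearranged into such runs.

Let $V(s):=\min\{f(x):s(x)=s\}$ and $f^*:=V(0)$. For a pair $z=(x,\pi)$ with surplus vector $s$, put

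$$H(z):=V(s)+\pi^Ts\le L(z).$$

With $z^0=(x^0,\pi^0)$, define

$$c:=n\epsilon S,\qquad \Gamma:=\frac{\max\{f^*-H(z^0),0\}+L(z^0)-H(z^0)}{c},\qquad \Lambda:=\frac{n^2S}{\delta}\Big(\frac{\epsilon}{\eta}+\frac S\gamma\Big).$$

If $z^0$ satisfies CS, then $c\Gamma$ is the gap between $f^*$ and the dual value of $\pi^0$. Section 4 shows that $\Gamma\le1$ in a scaling phase.

The first lemma is a proximity estimate of a familiar type (Tardos 1985, Goldberg & Tarjan 1990).

LEMMA 3.1. *Let $(x,\pi)$ satisfy $\epsilon$-CS on all arcs, and let $s=s(x)$. There is a $\bar\pi$ with $\|\bar\pi-\pi\|_\infty\le n\epsilon/2$ such that $V(s')+\bar\pi^Ts'\ge V(s)+\bar\pi^Ts$ for all $s'$.*

*Proof.* Take $(\bar x,\bar\pi)$ satisfying CS with $s(\bar x)=s$. Then $\bar x$ minimizes $L(\cdot,\bar\pi)$, which gives the inequality. It remains to bring $\bar\pi$ close to $\pi$ while keeping CS.

Suppose that two consecutive values among the numbers $\pi_i-\bar\pi_i$ differ by $g>\epsilon$. Let $Z$ be the set of nodes above this gap. On an arc $(i,j)$ leaving $Z$,

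$$f^+_{ij}(x_{ij})\ge\bar\pi_i-\bar\pi_j+g-\epsilon>f^-_{ij}(\bar x_{ij}),$$

so $x_{ij}\ge\bar x_{ij}$. Symmetrically, $x_{ij}\le\bar x_{ij}$ on arcs entering $Z$. The two flows have the same net outflow from $Z$, so they agree on all these arcs.

The displayed inequality and its mirror image now show that raising $\bar\pi$ by $g-\epsilon$ on $Z$ preserves CS. This reduces the gap to $\epsilon$ and leaves the other gaps unchanged. After treating every gap, the numbers $\pi_i-\bar\pi_i$ lie in an interval of length $(n-1)\epsilon$. Add a constant to $\bar\pi$ to center this interval at zero. ∎

Let $z=(x,\pi)$ and $z'=(x',\pi')$ be any two pairs reachable from $z^0$ by steps, with surplus vectors $s$ and $s'$. Since $\|s'-s\|_1\le2S$, Lemma 3.1 gives

$$H(z')\ge H(z)+(\pi'-\pi)^Ts'-c,\qquad H(z)\le f^*+c.\tag{2}$$

A *block* is a sequence of consecutive turns in the same direction.

LEMMA 3.2. *Any sequence of turns that starts at $z^0$ and consists of $I\ge1$ blocks contains at most $28\Lambda(I+\Gamma)$ steps.*

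*Proof.* Consider a block leading from $z$ to $z'$, say of up turns. A node whose price rises keeps a nonnegative surplus for the rest of the block. So for an earlier and a later pair within the block, every term of the inner product in (2) is nonnegative. In particular $H(z')\ge H(z)-c$.

Let $y$ be the pair just after the last price step of node $i$ in the block. At $y$ we have $s_i\ge\delta/2$. Applying (2) from $z$ to $y$, and then from $y$ to $z'$, gives

$$\tfrac{\delta}{2}\,|\pi'_i-\pi_i|\le H(z')-H(z)+2c.$$

This also holds if $i$ makes no price step, and it holds for down blocks.

Sum over nodes and blocks, and use the second part of (2). The total size $\Pi$ of all price steps then satisfies

$$\Pi\le\frac{2n}{\delta}\big(f^*-H(z^0)+3Ic\big)\le\frac{6n^2\epsilon S}{\delta}(I+\Gamma).$$

There are at most $\Pi/\eta$ price steps.

Let $P$ be the number of pushes and $z^{\rm end}$ the final pair. By Lemma 2.1,

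$$H(z^0)-Ic\le H(z^{\rm end})\le L(z^{\rm end})\le L(z^0)+S\Pi-\epsilon\gamma P/4 .$$

Hence

$$P\le\frac{4}{\epsilon\gamma}\big(S\Pi+c(I+\Gamma)\big)\le\frac{28n^2S^2}{\gamma\delta}(I+\Gamma).$$

Adding the two counts proves the lemma. ∎

We now turn to the random schedule. For the analysis, let the turns continue forever, ignoring the stopping test. Let the $p$th up turn draw the random number $\xi_p$, and the $q$th down turn the number $\zeta_q$. These numbers and the tosses are all independent.

A *configuration* $C$ consists of $(x,\pi)$ and the two records. Once $\xi$ and $\zeta$ are fixed, an up turn and a down turn are deterministic maps $U$ and $D$ on configurations. We call $C$ a *conflict* if $U(D(C))\ne D(U(C))$.

LEMMA 3.3. *The expected number $X$ of times at which the configuration is a conflict is at most $12S/(\gamma\omega)$.*

*Proof.* We show that a conflict is at most three turns away from a cancellation.

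Suppose that neither $U$ nor $D$ makes a cancellation at $C$. Then $D$ leaves the set of positive nodes unchanged, together with their surpluses, prices and incident flows. So the up thread sees the same data and names the same node $i$ at $C$ and at $D(C)$. The symmetric statement holds for the down thread and its node $j$.

If each thread also makes the same steps whether or not the other goes first, then $C$ is not a conflict. By symmetry, we may therefore assume that the up turn makes different steps at $C$ and at $D(C)$.

In that case $i$ is positive. The only quantity read by the up turn that $D$ can have changed is $\pi_j$, so $D$ ended with a price step. By Lemma 2.1(c), $j$ is still negative at $D(C)$. No arc of $\mathcal A_1$ joins $i$ and $j$, since $D$ made no cancellation.

Execute the up turn from $C$ and from $D(C)$ side by side, up to their first difference. Until then their data agree, except that moves from $i$ to $j$ have lower reduced costs in the second execution. Let $a$ be the move that the second execution selects at the first difference, and $\rho'$ its reduced cost.

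The move $a$ leads to $j$, and $\rho'$ is finite. Otherwise both executions would select the same move at the same cost and would act alike. Two cases remain.

1. The move $a$ is admissible. Then the second execution pushes into $j$. So the sequence "down, up" from $C$ contains a cancellation.
2. The move $a$ is not admissible. Then neither execution has an admissible move. Both make price steps, with the same $\Delta_3$. As these steps differ, the second has size $\rho'+\epsilon$. Afterwards $i$ is still positive, and $a$ is still its selected move, now with reduced cost $-\epsilon$. One more up turn at $i$ pushes into $j$. So "down, up, up" contains a cancellation if the up thread names $i$ again.

Whether the current configuration is a conflict is determined by the past and by the next unread entries of $\xi$ and $\zeta$. Condition on this information. At a conflict, the required tosses occur with probability at least $1/8$. In case 2, the following entry of $\xi$ names $i$ again with probability at least $\omega$.

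Thus a conflict is followed by a cancellation within three turns with probability at least $\omega/8$. There are at most $S/(2\gamma)$ cancellations in all, so $X\omega/8\le3S/(2\gamma)$. ∎

The next lemma is the main step. It uses nothing about flows and holds for any two maps $U$ and $D$.

LEMMA 3.4. *There is an absolute constant $\kappa\ge1$ with the following property. Fix $\xi$, $\zeta$, a starting configuration $C_0$ and an integer $N\ge1$. Then there is a stopping time $\sigma\le N$ of the tosses such that:*

*(a) the configuration after $\sigma+1$ turns is also produced from $C_0$ by a sequence of turns with at most $\kappa\sqrt N$ blocks;*

*(b) $\Pr(\sigma=N)+24\sqrt N\,\Pr(\text{the configuration after }\sigma\text{ turns is a conflict})\ge1/2$.*

*Proof.* View the tosses as a lattice path from $(0,0)$. The path is at $(p,q)$ after $p$ up turns and $q$ down turns. Call $p+q$ the *level* of this point and $|p-q|$ its *offset*.

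*Construction.* We build a region $R=\bigcup_kR_k$ level by level. The only *candidate* at level 0 is the origin. The candidates at level $k\ge1$ are the successors of the points of $R_{k-1}$. The *weight* $w(p,q)$ of a candidate is the probability that the path reaches it with all earlier points in $R$.

Inductively, each $R_k$ will be a set of consecutive points of its level, symmetric about the diagonal and free of conflicts.

All paths that reach a candidate through $R$ produce the same configuration $F(p,q)$. This is clear by induction if only one predecessor of the candidate lies in $R$. Suppose both $(p-1,q)$ and $(p,q-1)$ do. Each of them has a predecessor in $R_{k-2}$, and $R_{k-2}$ consists of consecutive points, so $(p-1,q-1)\in R$. The maps $U$ and $D$ commute at $F(p-1,q-1)$, so the two routes agree.

If no candidate at level $k$ has a conflict as its configuration, let $R_k$ contain all candidates. Otherwise choose a conflicting candidate $y_k$ of least offset, and let $R_k$ contain the candidates of strictly smaller offset.

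Let $M_k$ be the total weight of $R_k$, and put $M_{-1}=1$. Stop at the first level $\ell$ such that $M_\ell<1/2$ or $\ell=N$. Let $\sigma$ be the smaller of $\ell$ and the first time at which the path is outside $R$.

*Proof of (b).* If $\ell=N$, then $\Pr(\sigma=N)=M_{N-1}\ge1/2$. So assume $\ell<N$, and hence $M_\ell<1/2$.

The weights of the candidates at each level form a symmetric log-concave sequence without gaps. Indeed, this property survives both averaging adjacent terms and restricting to a central interval.

At a level $k\le\ell$ these weights sum to $M_{k-1}\ge1/2$. By Chebyshev's inequality, offsets above $2\sqrt k$ have probability at most $1/4$. At most $3\sqrt N$ points have offset at most $2\sqrt k$. So the central weight, which is the largest, is at least $1/(12\sqrt N)$.

By log-concavity, the ratio of an outer tail sum to its first term is largest when the tail starts at the center. This ratio is therefore at most $12\sqrt N$. Whenever $y_k$ is defined, the two discarded tails thus have total weight

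$$M_{k-1}-M_k\le24\sqrt N\,w(y_k).$$

At the other levels $M_k=M_{k-1}$. Summing over $k\le\ell$ gives $\sum_kw(y_k)\ge1/(48\sqrt N)$.

Finally, $w(y_k)$ is the probability that $\sigma=k$ and the path is then at $y_k$. These events are disjoint, and (b) follows.

*Proof of (a).* For $k<\ell$, let $r_k$ be the largest offset in $R_k$. The set $R_k$ has $r_k+1$ points and weight at least $1/2$. For $k\ge1$, each point has probability at most $1/\sqrt k$. Hence

$$r_k\ge\sqrt k/2-1,\qquad r_{k-1}\ge r_k-1.\tag{3}$$

The second inequality holds because the points of $R_k$ are successors of points of $R_{k-1}$.

The case $\sigma=0$ is trivial. Otherwise, after $\sigma-1$ turns the path is at a point $(p,q)\in R$ of level less than $\ell$. By symmetry assume $p\ge q$. The second inequality in (3) shows that the straight segment from $(q,q)$ to $(p,q)$ lies in $R$.

We reach $(q,q)$ from the origin by a staircase. From $(d,d)$, take $h$ up turns and then $h$ down turns, where

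$$h=\min\big\{q-d,\ \max\{1,\lfloor\sqrt{d/2}\rfloor-1\}\big\}.$$

The points visited have level at least $2d$ and offset at most $h$. They lie in $R$: by (3) if $h>1$, and because they are central points of their levels if $h=1$.

Every stair but the last increases $\sqrt d$ by at least a positive absolute constant. So there are $O(\sqrt N)$ stairs. The staircase and the segment produce $F(p,q)$, as the actual path does. Appending the last two actual turns proves (a). ∎

THEOREM 3.5. *Under Assumptions 1.1, 1.2 and 2.1, Algorithm M stops with probability one. Its output satisfies $\epsilon$-CS on $\mathcal A_0$, CS on $\mathcal A_1$, and $\|s\|_\infty<\delta$. The expected numbers of turns and of steps are both*

$$O\Big(\frac{\Lambda\Gamma}{\omega}+\frac{\Lambda^3S}{\gamma\,\omega^4}\Big),$$

*with an absolute implied constant. In case (I) the output is feasible, and with queue rules the bound is $O(n^2S^2\Gamma+n^6S^7)$.*

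*Proof.* Let $\tau$ be the number of turns before the stopping test first succeeds. Fix an integer $t_0$, put $T=\min\{\tau,t_0\}$, and let $Q$ be the number of steps in the first $T$ turns.

Call a turn *useful* if it makes a step, or if the previous turn of its thread ended with a price step. At most $2Q$ of the first $T$ turns are useful. Before time $\tau$, some thread has a node of its sign with $|s_i|\ge\delta$. By Assumption 2.1, each turn is then useful with conditional probability at least $\omega/2$. Hence

$$\mathbf E\,T\le(4/\omega)\,\mathbf E\,Q.\tag{4}$$

Put $W=112\Lambda/\omega$ and $N=\lceil(4\kappa W)^2\rceil$. Condition on $\xi$ and $\zeta$, which leaves the tosses independent and fair. Cut the run into *epochs*. Each epoch consists of the $\sigma+1$ turns given by Lemma 3.4 for its starting configuration.

Let $J$ be the number of epochs that start before time $T$. Whether an epoch is one of these is known when it starts. At most $T/N+1$ of them have $\sigma=N$. The times at which Lemma 3.4(b) tests for a conflict are different for different epochs. Summing (b) over the epochs and averaging over $\xi$ and $\zeta$, we get

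$$\tfrac12\,\mathbf E\,J\le\mathbf E\,T/N+1+24\sqrt N\,X.\tag{5}$$

By Lemma 3.4(a), the configuration at the end of epoch $J$ is also reached from the initial one in at most $\kappa\sqrt NJ$ blocks. A configuration records all steps made, so the rearranged run has as many steps as the actual run. Lemma 3.2 gives

$$Q\le28\Lambda\,(\kappa\sqrt NJ+\Gamma).$$

Combining this with (4) and (5),

$$\mathbf E\,T\le\frac4\omega\,\mathbf E\,Q\le W\Gamma+\frac{2\kappa W}{\sqrt N}\,\mathbf E\,T+2\kappa W\sqrt N+48\kappa WNX.$$

The coefficient of $\mathbf E\,T$ on the right is at most $1/2$. By Lemma 3.3, both $\mathbf E\,T$ and $\mathbf E\,Q$ are therefore $O(W\Gamma+W^3S/(\gamma\omega))$. Let $t_0\to\infty$.

In case (I) the surpluses are integers, $\delta=1$, and $\Lambda=O(n^2S^2)$. ∎

**4. Scaling and examples.** Consider case (I). Let all slopes be integers of absolute value at most $K\ge1$, and let all domains have length at most $B$. Run Algorithm M with $\epsilon=K,K/2,\dots$, ending with the first value below $1/n$. Start each phase from the previous prices (zero at first) and an integral flow satisfying CS.

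COROLLARY 4.1. *With queue rules, this procedure finds an optimal flow in $O(n^6(mB)^7\log(nK))$ expected steps.*

*Proof.* Let $z^0=(x^0,\pi^0)$ be the start of a phase, with surplus vector $s^0$. Some feasible flow satisfies $2\epsilon$-CS with $\pi^0$. In the first phase any feasible flow does, and later the previous output does. Comparing $x^0$ with this flow gives $S\le2mB$.

Apply Lemma 3.1 to this flow, with $2\epsilon$ in place of $\epsilon$. It gives a $\bar\pi$ within $n\epsilon$ of $\pi^0$ such that

$$f^*\le V(s^0)+\bar\pi^Ts^0\le H(z^0)+c.$$

Since CS implies $L(z^0)=H(z^0)$, we have $\Gamma\le1$, and Theorem 3.5 bounds the phase.

After the last phase, every simple cycle of moves has cost greater than $-1$. Finite cycle costs are integers, so none is negative and the flow is optimal. ∎

The following elementary examples illustrate the value of mixing and the role of the hypotheses.

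*Example 1 (mixing can save a factor $n$).* Take the complete graph on $n\ge4$ nodes, with costs $x_{ij}^2/2$ and $\mathcal A_1=\mathcal A$. Put one unit of supply at one node and one unit of demand at another. Start from zero flows and prices, with $\delta\le1/2$. A price step at $i$ changes all other surpluses by equal amounts.

Suppose only up steps are used. Let $g$ and $g'$ be the deficit of the demand node before and after $\lfloor n/2\rfloor$ consecutive steps. At least $n/2-1$ other nodes make none of these steps, and each of them gains $g-g'$. The other surpluses are nonnegative and sum to $g'$, so $g'\ge(1-2/n)g$. Every order therefore needs $\Omega(n^2\log(1/\delta))$ steps.

Now run Algorithm M with uniform rules. A step at $i$ decreases $\|s\|_2^2$ by $\frac n{n-1}(s_i^2-\delta^2/4)\ge\frac34s_i^2$. The expected decrease per turn is thus at least $\frac3{8n}(\|s\|_2^2-n\delta^2)$. After $O(n\log(1/\delta))$ expected turns we have $\|s\|_2^2\le2n\delta^2$, and at most $8n/3$ further steps are possible.

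*Example 2 (the coin is needed).* Take a long directed ring with zero costs, zero supplies and flow bounds $[0,1]$. Put unit flow on the path from a node $j$ to an opposite node $i$. Give price $\epsilon$ to the nodes of this path other than $i$, and price zero to the remaining nodes.

While the surplus and the deficit are not adjacent, each advances one node around the ring in two turns of its thread, under queue rules. Strict alternation never stops, so this is a cycle of the kind known from (Bertsekas & Tsitsiklis 1989). With fair tosses, the difference of the two turn counts must reach order $n$, which takes $\Omega(n^2)$ expected turns. One thread alone needs $O(n)$ turns, so some polynomial loss is unavoidable.

*Example 3 (turns must end at price steps).* Take the complete graph on $k+2$ nodes, $k\ge4$, with zero costs, flow bounds $\pm2^k$, zero flows and $\epsilon=k$. Give price $1$ to a node with surplus $1$, price $k$ to a node with surplus $-1$, and prices $1,\dots,k$ to the balanced nodes. With queue rules, Theorem 3.5 gives $O(k^6)$ expected steps.

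Suppose instead that a turn continues until its node is balanced. Let the balanced nodes have prices $h+1,\dots,h+k$. An up turn sets its price to $h+k+1$ and moves the surplus to the node priced $h+1$. A down turn sets its price to $h$ and moves the deficit to the node priced $h+k$. Thus $h$ changes by one, and the pattern is reproduced.

This description stays valid as long as the bounds are inactive and no $\lceil k/2\rceil$ consecutive tosses agree. Indeed, the surplus node then has price below $h+1+k/2$, and the deficit node has price above $h+k/2$. So each turn begins with a price step and avoids the other unbalanced node. With probability at least $1/2$, the run lasts at least $2^{\lceil k/2\rceil-2}$ turns.

**5. Conclusions.** For integer piecewise linear costs and for smooth uncapacitated costs, the up and down versions of $\epsilon$-relaxation can be interleaved at random without counters. It suffices to push along steepest moves and to release control after each price change. Any interference between the two directions then gives a definite chance of canceling surplus. In the absence of interference, the run is equivalent to one with few changes of direction.

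The bounds are worst-case estimates and are probably far from tight. We do not know whether their dependence on $S$ can be made logarithmic. The analysis also does not cover real-valued flows with hard capacity bounds, where a push can be arbitrarily small.

## REFERENCES

Alistarh, D., K. Censor-Hillel & N. Shavit (2016), 'Are lock-free concurrent algorithms practically wait-free?', *Journal of the ACM* **63**(4). arXiv:1311.3200.

Assadi, S., S. Khanna, Y. Li & R. Vohra (2017), 'Fast convergence in the double oral auction', *ACM Transactions on Economics and Computation* **5**(4). arXiv:1510.00086.

Bertsekas, D.P. (1986), Distributed relaxation methods for linear network flow problems, *in* 'Proceedings of the 25th IEEE Conference on Decision and Control', Athens.

Bertsekas, D.P., D.A. Castañon & H. Tsaknakis (1993), 'Reverse auction and the solution of inequality constrained assignment problems', *SIAM Journal on Optimization* **3**, 268–297.

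Bertsekas, D.P., L.C. Polymenakos & P. Tseng (1997), 'An $\epsilon$-relaxation method for separable convex cost network flow problems', *SIAM Journal on Optimization* **7**, 853–870.

Bertsekas, D.P. & J.N. Tsitsiklis (1989), *Parallel and Distributed Computation*, Prentice Hall.

Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg & S. Sachdeva (2022), 'Maximum flow and minimum-cost flow in almost-linear time', arXiv:2203.00671.

De Leone, R., R.R. Meyer & A. Zakarian (1999), 'A partitioned $\epsilon$-relaxation algorithm for separable convex network flow problems', *Computational Optimization and Applications* **12**, 107–126. We refer to the manuscript version, 'An $\epsilon$-relaxation algorithm for convex network flow problems'.

Finster, S., P.W. Goldberg, E. Lock & M. Tullii (2026), 'Decentralized dynamics in trading networks', arXiv:2602.20868.

Giakkoupis, G., M. Helmi, L. Higham & P. Woelfel (2016), 'Deterministic and fast randomized test-and-set in optimal space', arXiv:1608.06033.

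Goldberg, A.V. & R.E. Tarjan (1990), 'Finding minimum-cost circulations by successive approximation', *Mathematics of Operations Research* **15**, 430–466.

Leshno, J.D. & B.S.R. Pradelski (2021), 'The importance of memory for price discovery in decentralized markets', *Games and Economic Behavior* **125**, 62–78.

Lipton, R.J. (1975), 'Reduction: a method of proving properties of parallel programs', *Communications of the ACM* **18**, 717–721.

Pradelski, B.S.R. (2014), Decentralized dynamics and fast convergence in the assignment game, Discussion Paper 700, Department of Economics, University of Oxford.

Rockafellar, R.T. (1984), *Network Flows and Monotropic Optimization*, John Wiley & Sons.

Tardos, É. (1985), 'A strongly polynomial minimum cost circulation algorithm', *Combinatorica* **5**, 247–255.
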